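# A Tight 4/5 Approximation of Net Arbitrage Profit with Gas Fees across Deep Constant Product Pools of Equal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well optimal routing with gas fees can be approximated in polynomial time. The known guarantees are additive, and their error can exceed the whole profit. We consider arbitrage across two-token constant product pools with a common gas fee $q$, when the largest pool depth $L$ is large and price deviations and trading fees are of order $\sqrt{q/L}$. If all pools have the same depth, routing in whole lots of size $\sqrt{qL}$ earns $4/5$ of the optimal profit net of gas. This holds up to an additive error that, for a network of given size, is $o(q)$ as $L/q\to\infty$. Our main result is that every larger fraction is NP-hard to guarantee. We also show that equal depth is needed: with two depths in any fixed rational ratio, deciding the no-trade condition is coNP-hard. Finally, when the depths are arbitrary and the number $n$ of tokens is part of the input, additive error $(1-\varepsilon)nq$ is NP-hard to achieve. The known bound $(n+1)q$ is therefore asymptotically optimal unless $\mathrm P=\mathrm{NP}$.

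## 1 Introduction

A Constant Function Market Maker (CFMM), or pool, accepts the trades that preserve a given function of its reserves. The standard example is the constant product $\varphi(R_1,R_2)=R_1R_2$. Angeris, Chitra, Evans and Boyd [2] showed that routing across pools with concave trade functions is a convex problem, with arbitrage as a special case. They also observed that the problem becomes mixed-integer when every pool used costs a fixed gas fee. A recent study of routing with such activation costs is [10].

Escudero, Lara and Sama [7] relax the activation variables and then activate every pool whose relaxed variable $\bar\eta_i$ is positive. For a common fee $q$, they prove that this loses at most $q(\|\bar\eta\|_0-\|\bar\eta\|_1)$ [7, Theorem 3.4]. With $m$ pools, this can be close to $mq$. They also derive no-trade conditions from the relaxation. Diamandis and Angeris [5] use the convex hull of each pool and the Shapley–Folkman lemma to obtain a loss of at most $(n+1)q$ for $n$ tokens. They prove that the exact problem is NP-hard.

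Both guarantees are additive. They say nothing when the net profit is a small part of the gas bill, which is the situation near the boundary of the no-trade region. The aim of this paper is to decide whether the additive error can be reduced, and whether it can be replaced by a fraction of the net profit.

Two works on network flows are close to ours. Thielen and Westphal [9] study maximum flows in which each arc carries either nothing or at least a minimum quantity. They show that no positive ratio is achievable in general, unless $\mathrm P=\mathrm{NP}$, and that a common minimum quantity allows ratio $1/2$. Our algorithm rests on the same principle, that a common scale lets one use the integrality of network flows. Chan et al. [4] study the selection of edges for flows with quadratic cost, and our lower bound shares their electrical point of view. To our knowledge, the constant $4/5$ and the hardness results below are new.

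### Our contribution

The results on markets concern arbitrage across two-token constant product pools with a common gas fee. The network size is part of the input.

- For deep pools of equal depth with small price deviations, we give a polynomial algorithm that earns $4/5$ of the optimal net profit, up to an explicit additive error. We prove that every larger constant is NP-hard to achieve (Theorem 3.3).

- We obtain this from a limiting circulation problem, whose approximation threshold we determine for a class of polynomial cost laws, not necessarily convex. The threshold is the worst fraction of its profit that a *single* pool keeps when restricted to whole lots (Theorems 3.1 and 3.2).

- With two depths in any fixed rational ratio, deciding the no-trade condition is coNP-hard. Hence no positive fraction can be guaranteed unless $\mathrm P=\mathrm{NP}$ (Theorem 4.1).

- With arbitrary depths, additive error $(1-\varepsilon)nq$ is NP-hard to achieve for every $\varepsilon>0$ (Theorem 4.2).

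Together, these results bound what any efficient replacement for the relaxation of [7] can guarantee.

## 2 Preliminaries

For $x\in\mathbb R$, we write $(x)_+=\max\{x,0\}$ and $(x)_-=(-x)_+$. We denote by $\|x\|_{\mathbb Z}$ the distance from $x$ to the nearest integer.

A *flow* on an oriented multigraph assigns a real number to each edge. A negative number means that the edge is used backwards. A *circulation* is a flow conserved at every node. An $s$–$t$ *flow* is conserved outside $\{s,t\}$, and its *value* is the net outflow at $s$.

We use the following known results.

- **(F1)** Every flow decomposes, in polynomial time, into weighted simple cycles and simple paths that use each edge in the direction of its flow. The total weight of the paths is half the sum of the absolute imbalances at the nodes [1, Chapter 3].

- **(F2)** Give each edge integer flow bounds and a concave piecewise linear profit with integer breakpoints, computable in polynomial time. Then the total profit over feasible real circulations is maximized by an integer circulation. One can be found in time polynomial in the input size, with the bounds written in binary [8], [1, Chapter 14].

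- **(F3)** For every constant $C>1$, given a graph and an integer $k\ge1$, it is NP-hard to distinguish independence number at least $k$ from independence number at most $k/C$ [3].

- **(F4)** For every $\varepsilon\in\,]0,1/2[$, given a hypergraph on $N$ vertices, it is NP-hard to distinguish whether its smallest vertex cover has at most $\varepsilon N$ or at least $(1-\varepsilon)N$ vertices [6].

## 3 Arbitrage Routing with Gas Fees

We work with the mixed-integer problem of [2, 7], for $n$ tokens and $m$ two-token constant product pools. Suppose that pool $i$ trades tokens $j$ and $k$, with reserves $R^i_j,R^i_k$ and fee parameter $\gamma_i\in\,]0,1[$. Tendering an amount $y\in[0,b^i_j]$ of token $j$ returns
$$
\frac{\gamma_iR^i_k\,y}{R^i_j+\gamma_i y}
$$
of token $k$.

A *route* uses each pool in at most one direction, as in the non-overlap assumption of [7]. If $\Psi\in\mathbb R^n$ is the net amount received of each token, the *net profit* of the route is
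$$
u(\Psi)-q\cdot\#\{\text{pools used}\}.
$$
We denote its supremum by $\mathrm{OPT}$.

The utility $u$ may be either of two functions. The first is the arbitrage utility of [2], equal to $\sum_j\Psi_j$ if $\Psi\ge0$ and to $-\infty$ otherwise. The second is
$$
\sum_j\Psi_j-\frac1{4q_0}\sum_j(\Psi_j)_-^2,\qquad 0<q_0\le q,
$$
which is concave, increasing and differentiable, and so meets the assumptions on $u$ in [7]. We only use that both satisfy
$$
u(\Psi)=\sum_j\Psi_j\ \text{ if }\Psi\ge0,\qquad
u(\Psi)\le\sum_j\Psi_j-\sum_j\big((\Psi_j)_--q\big)_+\ \text{ for all }\Psi. \tag{3.1}
$$

**Definition 3.1.** Let $B\ge1$ and let $\lambda=\sqrt{L/q}$ be rational. The market is *$(L,B)$-regular* if every pool $i$ has a *depth* $L_i\in\,]0,L]$ such that, for both of its tokens $j$,
$$
\Big|\frac{R^i_j}{L_i}-1\Big|\le\frac B\lambda,\qquad 1-\gamma_i\le\frac B\lambda,\qquad b^i_j\ge L_i.
$$
It has *equal depth* if $L_i=L$ for all $i$. All these data are rational and are part of the input.

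This is the scale at which gas matters, since a pool of depth $L$ needs a price deviation of about $2/\lambda$ to pay its fee.

Orient each pool arbitrarily, say from $j$ to $k$, and put
$$
\delta_i^+=\lambda\Big(\gamma_i\frac{R^i_k}{R^i_j}-1\Big),\qquad
\delta_i^-=\lambda\Big(\gamma_i\frac{R^i_j}{R^i_k}-1\Big),\qquad
\kappa_i=\frac L{L_i}\ge1 .
$$
We measure trades in *lots* of size $\sqrt{qL}$ and profits in units of $q$. The limiting problem is to maximize
$$
\Pi(f)=\sum_{i:\,f_i\ne0}\big(\delta_i^{\pm}|f_i|-\kappa_if_i^2-1\big) \tag{$\mathcal C$}
$$
over circulations $f$, where $\pm$ is the sign of $f_i$. We denote its optimal value by $\Pi^*$. The next result compares the two problems.

**Proposition 3.1.** *There is an absolute constant $C_0$ with the following property. Consider an $(L,B)$-regular market with $\lambda\ge C_0nB^2$, and let $\mathcal E=C_0mnB^3/\lambda$. Then:*

*(a) $\mathrm{OPT}\le q(\Pi^*+\mathcal E)$.*

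*(b) Every rational circulation $f$ can be converted in polynomial time into a route with $\Psi\ge0$ and net profit at least $q(\Pi(f)-\mathcal E)$.*

*Proof.* Rescale so that $q=1$. All implied constants are absolute once $C_0$ is large.

Consider a pool used with token $j$ tendered. Let $\delta$ be the corresponding $\delta_i^\pm$, and let $\kappa=\gamma_iL/R^i_j$. Then $|\delta|=O(B)$ and $\kappa=\kappa_i(1+O(B/\lambda))$. For an input $\lambda f$, put $h=f/(1+\kappa f/\lambda)\le f$. Direct substitution gives
$$
\text{input}=\lambda h+\kappa fh,\qquad \text{output}=\lambda h+\delta h .
$$
The gain, output minus input, is thus $G=(\delta-\kappa f)h$.

(a) Take a route with positive net profit, and sum over the pools it uses. By (3.1), $\sum G=\sum_j\Psi_j>0$. Since
$$
G\le\delta h-\kappa h^2\le O(B^2)-\kappa h^2/2,
$$
each of the sums $\sum\kappa h^2$, $\sum|G|$ and $\sum|\delta|h$ is $O(mB^2)$. In particular,
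$$
u(\Psi)\le\sum G\le\sum(\delta h-\kappa_ih^2)+O(mB^3/\lambda).
$$

From $u(\Psi)>0$ and (3.1) we get $\sum_j(\Psi_j)_-\le\sum G+2m$, so $\|\Psi\|_1=O(mB^2)$. The input and the output of a pool both differ from $\lambda h$ by at most $|\delta|h+|G|$. Hence the numbers $h$ form a flow with total imbalance $O(mB^2/\lambda)$.

Delete the paths from a decomposition (F1) of this flow. Each path has fewer than $n$ edges, so $\sum(\delta h-\kappa_ih^2)$ decreases by at most $O(nB)\cdot O(mB^2/\lambda)$. The result is a circulation that uses no new pool. This proves (a).

(b) If $\Pi(f)<0$, take the empty route. Otherwise, orient the support so that $f_i>0$. As in (a), $\sum\kappa_if_i^2=O(mB^2)$, and therefore $\sum f_i=O(mB)$. Put
$$
\mu_i=\frac{\delta-\kappa f_i}{1+\kappa f_i/\lambda},\qquad \tau_i=1+\frac{\mu_i}\lambda .
$$
The input $\lambda f_i$ returns $\tau_i\lambda f_i$. By concavity, every input $y\le\lambda f_i$ returns at least $\tau_iy$. Moreover,
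$$
\delta-\kappa f_i-|\delta|\kappa f_i/\lambda\le\mu_i\le O(B),
$$
and so
$$
\sum\mu_if_i\ge\sum(\delta f_i-\kappa_if_i^2)-O(mB^3/\lambda). \tag{3.2}
$$

Decompose $f$ into simple cycles $\Gamma$ with weights $w_\Gamma$, and let $\mu(\Gamma)=\sum_{i\in\Gamma}\mu_i$. Suppose that $\mu(\Gamma)>0$. Then $\sum_{i\in\Gamma}|\mu_i|=O(|\Gamma|B)$. Thus every partial product of the $\tau_i$ along $\Gamma$ is at most some rational $\xi\ge 1$ with $\xi=1+O(nB/\lambda)$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have
$$
\lambda\Big(\prod_{i\in\Gamma}\tau_i-1\Big)\ge\lambda\sum_{i\in\Gamma}\ln\tau_i\ge\mu(\Gamma)-O(|\Gamma|nB^2/\lambda).
$$

If $\mu(\Gamma)>0$ and $\prod_{i\in\Gamma}\tau_i\ge1$, send the amount $\lambda w_\Gamma/\xi$ once around $\Gamma$, converting at the rates $\tau_i$. Otherwise, skip $\Gamma$. In either case the surplus is nonnegative and at least
$$
w_\Gamma\big(\mu(\Gamma)-O(|\Gamma|nB^2/\lambda)\big).
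$$

Now merge the trades made with each pool. Its total input is at most $\lambda f_i$, so it returns at least the planned amount, and $\Psi\ge0$. On a cycle that is not skipped, $|\mu_i|=O(nB)$. This gives $\kappa f_i=O(nB)$ and $\lambda f_i\le L_i$, so the bounds $b$ are respected.

Since $\sum_\Gamma w_\Gamma|\Gamma|=\sum f_i=O(mB)$, the total surplus is at least $\sum\mu_if_i-O(mnB^3/\lambda)$. Only pools in the support of $f$ are used, so (b) follows from (3.2). ∎

**Remark 3.1.** Instances of $(\mathcal C)$ can be realized by markets. Let $B_0\ge1$, $\delta_i^+\in[0,B_0]$ and $\kappa_i\ge1$ be rational. For an integer $\lambda\ge3B_0$, take $L=q\lambda^2$ and
$$
\gamma_i=1-\frac{B_0}\lambda,\qquad R^i_j=L_i=\frac L{\kappa_i},\qquad R^i_k=\frac{L_i}{\gamma_i}\Big(1+\frac{\delta_i^+}\lambda\Big),\qquad b^i=(L_i,L_i).
$$
This market is $(L,3B_0)$-regular, has the prescribed $\delta_i^+$ and $\kappa_i$, and has $\delta_i^-\le-B_0$. By increasing $\lambda$, we can make $\mathcal E$ as small as we wish. Our reductions need only upper bounds on $\delta_i^-$, so they all transfer to markets in this way.

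### 3.1 Routing in Whole Lots

At equal depth, the profit of a pool carrying $f>0$ is
$$
\delta f-f^2-1=(\delta-2)f-(f-1)^2 .
$$
Here $\theta=\delta-2$ is the price advantage beyond the break-even level, and $(f-1)^2$ is the loss from not trading exactly one lot. The arguments work for more general losses.

**Definition 3.2.** A *loss law* is a function $\ell(f)=(f-1)^2\psi(f)$, where $\psi$ is a polynomial with rational coefficients that is positive on $[0,\infty[$, and the sequence $\ell(1),\ell(2),\dots$ is convex.

The function $\ell$ itself need not be convex. For a fixed loss law, and rational data with $\theta_i^++\theta_i^-\le0$, we maximize
$$
\Pi(f)=\sum_{i:\,f_i\neq0}\big(\theta_i^\pm|f_i|-\ell(|f_i|)\big) \tag{$\mathcal C_\ell$}
$$
over circulations. The optimal value is again denoted by $\Pi^*$. For $\theta\ge0$, define
$$
M(\theta)=\max_{f>0}\big(\theta f-\ell(f)\big),\qquad
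M_{\mathbb Z}(\theta)=\max_{k=1,2,\dots}\big(\theta k-\ell(k)\big),
$$
and let
$$
\alpha(\ell)=\inf_{\theta>0}\frac{M_{\mathbb Z}(\theta)}{M(\theta)} .
$$

**Proposition 3.2.** *For $\ell(f)=(f-1)^2$ we have $\alpha(\ell)=4/5$. The infimum is attained at $\theta=1$, where $M=5/4$ and $M_{\mathbb Z}=1$.*

*Proof.* With $x=\theta/2$, we have $\theta f-\ell(f)=2x+x^2-(f-1-x)^2$. Hence
$$
1-\frac{M_{\mathbb Z}(\theta)}{M(\theta)}=\frac{\|x\|_{\mathbb Z}^2}{2x+x^2}.
$$
For $x\le1/2$, this equals $x/(2+x)\le1/5$. For $x\ge1/2$, it is at most $(1/4)/(5/4)=1/5$. Equality holds at $x=1/2$. ∎

**Theorem 3.1.** *Fix a loss law $\ell$. A best integer circulation for $(\mathcal C_\ell)$ can be found in polynomial time, and its profit is at least $\alpha(\ell)\,\Pi^*$.*

*Proof.* Write $\alpha=\alpha(\ell)$. Let $\hat\ell$ be the piecewise linear function on $[0,\infty[$ that takes the values $0,\ell(1),\ell(2),\dots$ at $0,1,2,\dots$. Since $\ell(1)=0$, it is convex and nondecreasing. We claim that
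$$
\hat\ell(\alpha f)\le\alpha\,\ell(f)\qquad\text{for all }f>0. \tag{3.3}
$$
Indeed, let $\theta\ge0$ be the slope of a piece of $\hat\ell$ containing $\alpha f$. Then $\alpha f$ maximizes $\theta x-\hat\ell(x)$, so
$$
\theta\alpha f-\hat\ell(\alpha f)\ge M_{\mathbb Z}(\theta)\ge\alpha M(\theta)\ge\alpha\big(\theta f-\ell(f)\big).
$$
For $\theta=0$, the middle inequality holds because both sides vanish. This proves (3.3).

Now put
$$
\hat\Pi(x)=\sum_i\big(\theta_i^+(x_i)_++\theta_i^-(x_i)_--\hat\ell(|x_i|)\big).
$$
Each summand is concave, because $\theta_i^++\theta_i^-\le0$, and has integer breakpoints. Moreover, $\hat\Pi=\Pi$ on integer circulations. Since $\ell$ grows at least quadratically, the coordinates of every $x$ with $\hat\Pi(x)\ge0$ are bounded by a computable integer with polynomially many bits. By (F2), we can find an integer circulation $z$ that maximizes $\hat\Pi$ over all real circulations. For every circulation $f$, (3.3) then gives
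$$
\Pi(z)=\hat\Pi(z)\ge\hat\Pi(\alpha f)\ge\alpha\,\Pi(f). \qquad ∎
$$

### 3.2 Optimality of Whole Lots

Call a pool *neutral* if $\theta^+=0$ and $\theta^-\le-1$. Its profit is never positive, and we call the negative of its profit its *loss*. The loss is zero when the pool carries nothing or exactly one lot.

A network of neutral pools can still carry a fraction of a lot cheaply, by spreading it over many parallel paths that are already in use. The next result shows that it is hard to tell whether enough such paths can be in use at the same time.

**Proposition 3.3.** *Fix a loss law $\ell$ and constants $f^*,K>0$ and $\varepsilon\in\,]0,1[$. Given a network of neutral pools, two tokens $s,t$ and an integer $W\ge1/\varepsilon$ written in unary, it is NP-hard to distinguish the following cases.*

*(i) Some $s$–$t$ flow of value $f^*$ has total loss at most $\varepsilon W$.*

*(ii) Every $s$–$t$ flow with total loss at most $KW$ has value within $\varepsilon$ of an integer.*

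*The reduction is valid for every choice of the numbers $\theta_i^-\le-1$.*

*Proof.* Choose rational constants $a\in\,]0,1]$ and $A$ such that $\psi\ge a$ on $[0,\infty[$ and $\psi\le A$ on $[0,2]$. A neutral pool with flow $f<0$ loses at least $|f|+a(|f|-1)^2\ge a/4$. Hence, for $0<\zeta\le1/10$,
$$
\text{loss}\le a\zeta^2\quad\Longrightarrow\quad f=0\ \text{ or }\ |f-1|\le\zeta. \tag{3.4}
$$

*Parameters.* We may assume that $K$ and $\varepsilon$ are rational. Let
$$
C_1=\Big\lceil\frac{\max\{2A(f^*)^2,1\}}\varepsilon\Big\rceil,\qquad
C=1+\Big\lceil\frac{2C_1K}{a\varepsilon^2}\Big\rceil .
$$
Take an instance of (F3) with this $C$. Let $r$ be its number of vertices, and put $W=C_1r$.

Replace the graph by polynomially many disjoint copies, multiplying $k$ accordingly, so that
$$
k>f^*\qquad\text{and}\qquad k\ge100KW/a.
$$
The gap is preserved, and all degrees remain below $r$. Let $N$ be the new number of vertices, and put
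$$
\zeta=\frac\varepsilon{10Nr},\qquad \Lambda=\Big\lceil\frac{KW}{a\zeta^2}\Big\rceil .
$$
Give each vertex exactly $r$ *labels*: its incident edges, padded with private labels. Two vertices share a label exactly when they are adjacent.

*The network.* A *link of length $d$* is a directed path of $d$ neutral pools whose inner tokens are new. By conservation, all its pools carry the same flow. We call links of length $k$ *soft* and links of length $\Lambda$ *rigid*.

Create tokens $s$ and $t$, a hub $o$, and one token for each label. For each vertex $v$, create a *bridge*, which is a sequence
$$
s=p_{v,0},\ p_{v,1},\ \dots,\ p_{v,2r}=t
$$
with new inner tokens. Join consecutive tokens by a soft link directed from the even index to the odd index. The directions therefore alternate along the bridge. Match the $r$ odd tokens with the $r$ labels of $v$. Finally, add rigid links as follows:

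- two from each odd token to the token of its label;
- two from each label token to $o$;
- two from $o$ to each inner even token;
- $N$ from $o$ to $s$, and $N$ from $o$ to $t$.

The network has polynomial size.

*An independent set of size $k$ gives (i).* Select the bridges of its $k$ vertices. Put one lot on their soft links, on the rigid links at their inner tokens, and on the rigid links from their labels to $o$. Put one lot also on $k$ links from $o$ to $s$ and on $k$ links from $o$ to $t$. No label is used twice, so this is a circulation, and its loss is zero.

Now send an additional $f^*/k$ from $s$ to $t$ along each selected bridge. The soft links of these bridges then carry $1\pm f^*/k\in\,]0,2[$. There are $k$ bridges, each with $2r$ soft links of $k$ pools. The total loss is thus at most
$$
k\cdot2r\cdot k\cdot A(f^*/k)^2=2rA(f^*)^2\le\varepsilon W.
$$

*Independence number at most $k/C$ gives (ii).* Take an $s$–$t$ flow of value $f$ with loss at most $KW$. By (3.4), each soft link carries either $0$ or an amount within $1/10$ of $1$. Each rigid link carries either $0$ or an amount within $\zeta$ of $1$. In particular, all flows are nonnegative.

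Call a bridge *complete* if all its soft links carry nonzero flow. A complete bridge sends at least $1.8$ into each of its label tokens, while a label token can pass on at most $2.2$. So complete bridges share no label, and there are at most $k/C$ of them.

Let $d_v$ be the smallest value of $\|x\|_{\mathbb Z}$ over the flows $x$ on the soft links of bridge $v$. Then $d_v=0$ unless the bridge is complete. A complete bridge loses at least $2rk\,a\,d_v^2$. By the Cauchy–Schwarz inequality,
$$
\Big(\sum_vd_v\Big)^2\le\frac kC\sum_vd_v^2\le\frac kC\cdot\frac{KW}{2rka}=\frac{C_1K}{2aC}\le\frac{\varepsilon^2}4 .
$$

At an inner token of a bridge, the flows $x,x'$ on the two soft links have the same sum as the flows on two rigid links. Therefore $\|x+x'\|_{\mathbb Z}\le2\zeta$, and $\|x\|_{\mathbb Z}$ and $\|x'\|_{\mathbb Z}$ differ by at most $2\zeta$. It follows that the flow $x_v$ on the first soft link of bridge $v$ satisfies $\|x_v\|_{\mathbb Z}\le d_v+4r\zeta$.

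The value $f$ equals $\sum_vx_v$ minus the flows on the $N$ rigid links entering $s$. Hence
$$
\|f\|_{\mathbb Z}\le\sum_vd_v+4Nr\zeta+N\zeta\le\varepsilon. \qquad ∎
$$

Closing this network with a profitable path gives the matching lower bound.

**Theorem 3.2.** *Fix a loss law $\ell$ and a constant $\beta>\alpha(\ell)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm finds a circulation of profit at least $\beta\,\Pi^*$ in every instance of $(\mathcal C_\ell)$.*

*Proof.* By continuity, there is a rational $\theta>0$ with $M_{\mathbb Z}(\theta)<\beta M(\theta)$. Let $f^*$ attain $M(\theta)$, and apply Proposition 3.3 with $K=M(\theta)$. Add a directed path of $W$ pools from $t$ to $s$, each with $\theta^+=\theta$ and $\theta^-\le-\theta$. A circulation consists of a flow $f$ on this path and an $s$–$t$ flow of value $f$ in the neutral network.

In case (i),
$$
\Pi^*\ge\big(M(\theta)-\varepsilon\big)W. \tag{3.5}
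$$

In case (ii), consider a circulation with positive profit. It has $f>0$. The added path earns at most $KW$, so the neutral network loses at most $KW$, and $\|f\|_{\mathbb Z}\le\varepsilon$. Therefore
$$
\Pi^*\le W\sup\{\theta f-\ell(f):\ f>0,\ \|f\|_{\mathbb Z}\le\varepsilon\}. \tag{3.6}
$$
The polynomial $\theta f-\ell(f)$ is negative at $0$ and tends to $-\infty$ as $f\to\infty$. So the supremum tends to $M_{\mathbb Z}(\theta)$ as $\varepsilon\to0$. For small $\varepsilon$, the bound (3.6) is below $\beta$ times the bound (3.5), and the algorithm would distinguish the two cases. ∎

We now return to the exact routing problem and state the main result.

**Theorem 3.3.** *Consider $(L,B)$-regular markets of equal depth with $\lambda\ge C_0nB^2$, and let $\mathcal E=C_0mnB^3\sqrt{q/L}$.*

*(a) A polynomial algorithm finds a route with net profit at least $\frac45\mathrm{OPT}-2\mathcal Eq$.*

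*(b) Let $\beta>4/5$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm always finds a route with net profit at least $\beta\,\mathrm{OPT}-q$. This holds even for $B=9$ and $\mathcal E\le1/2$, with $L/q$ bounded by a polynomial in $m$.*

*Proof.* (a) We have $(1+\delta_i^+/\lambda)(1+\delta_i^-/\lambda)=\gamma_i^2<1$, and so
$$
\delta_i^++\delta_i^-\le|\delta_i^+\delta_i^-|/\lambda\le4 .
$$
Thus $(\mathcal C)$ is an instance of $(\mathcal C_\ell)$ with $\ell(f)=(f-1)^2$ and $\theta_i^\pm=\delta_i^\pm-2$. Theorem 3.1 and Proposition 3.2 give an integer circulation of profit at least $\frac45\Pi^*$. Both parts of Proposition 3.1 then yield the claim.

(b) Use the instances of Theorem 3.2 with $\theta=1$ and $\varepsilon<1/2$. They have $\delta_i^+\in\{2,3\}$. Realize them by Remark 3.1 with $B_0=3$, taking $\lambda=O(mn)$ large enough that $\mathcal E\le1/2$.

The supremum in (3.6) is $\frac54-(\frac12-\varepsilon)^2\le1+\varepsilon$. Since $\varepsilon W\ge1$, Proposition 3.1 gives
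$$
\mathrm{OPT}\ge\big(\tfrac54-2\varepsilon\big)Wq\ \text{ in case (i)},\qquad
\mathrm{OPT}\le(1+2\varepsilon)Wq\ \text{ in case (ii)}.
$$
In case (i), the algorithm would earn at least $\big(\beta(\frac54-2\varepsilon)-\varepsilon\big)Wq$. For small $\varepsilon$, this exceeds $(1+2\varepsilon)Wq$. ∎

**Remark 3.2.** The hard markets have one depth, one trading fee, one gas fee and only two pool prices. For loss laws other than $(f-1)^2$, Theorems 3.1 and 3.2 concern only the circulation problem. We have proved the transfer to markets only for constant product pools.

## 4 No-trade Conditions and Unequal Depths

Following [7], the *no-trade condition* holds when the empty route is the unique optimum. An algorithm that guarantees a positive fraction of the optimum must detect every profitable market. In the limiting problem at equal depth, this is done by a system of prices.

**Proposition 4.1.** *For $(\mathcal C_\ell)$, the following are equivalent.*

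*(a) $\Pi^*=0$.*

*(b) Along every simple cycle, the numbers $\theta_i^\pm$ of the directions traversed have nonpositive sum.*

*(c) There is $\pi\in\mathbb R^n$ such that $\theta_i^+\le\pi_k-\pi_j\le-\theta_i^-$ for every pool $i$, oriented from $j$ to $k$.*

*Proof.* If (b) fails, one lot sent around the offending cycle has positive profit, because $\ell(1)=0$. So (a) implies (b).

Under (b), the digraph with an arc of weight $\theta_i^\pm$ for each direction of each pool has no positive cycle. For the two arcs of a single pool, we use $\theta_i^++\theta_i^-\le0$. Letting $\pi_k$ be the largest weight of a walk ending at $k$ gives (c).

Under (c), pool $i$ earns at most $(\pi_k-\pi_j)f_i$. These terms sum to zero on a circulation, which gives (a). ∎

A second depth, however close to the first, rules out every efficiently checkable characterization, unless $\mathrm{NP}=\mathrm{coNP}$.

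**Theorem 4.1.** *Fix a rational $\kappa>1$. Deciding the no-trade condition is coNP-hard for markets with a common gas fee whose depths lie in $\{L,L/\kappa\}$, with price deviations and trading fees of size $O_\kappa(\sqrt{q/L})$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm guarantees a positive fraction of $\mathrm{OPT}$ on these markets.*

*Proof.* Choose a rational $\delta$ with $2\sqrt\kappa<\delta<\kappa+1$, and put $P(f)=\delta f-\kappa f^2-1$. Its maximum $K$ is positive and is attained at $f^*=\delta/(2\kappa)\in\,]0,1[$, while $P(0)<0$ and $P(1)<0$. Fix $\varepsilon<\min\{K/3,1\}$ so small that $P<0$ on $[0,\varepsilon]\cup[1-\varepsilon,\infty[$.

Take the network of Proposition 3.3 for $\ell(f)=(f-1)^2$, made of pools of depth $L$. Add a path of $W$ pools from $t$ to $s$, with depth $L/\kappa$ and $\delta^+=\delta$. Arguing as for (3.5) and (3.6), we get $\Pi^*\ge(K-\varepsilon)W$ in case (i) and $\Pi^*=0$ in case (ii).

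Realize this instance by Remark 3.1, with $B_0=\delta$ and $\mathcal E\le1/(2m)$. Then raise the gas fee from $q$ to $(1+1/m)q$, leaving the pools and the utility unchanged. In case (i), some route still earns at least
$$
\big((K-\varepsilon)W-2\big)q\ge(K-3\varepsilon)Wq>0.
$$
In case (ii), every route that uses a pool earns at most $q/(2m)-q/m<0$. ∎

For arbitrary depths, additive guarantees remain available. The last result shows that the one in [5] has the optimal leading term.

**Theorem 4.2.** *Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm finds a route with net profit at least $\mathrm{OPT}-(1-\varepsilon)nq$ in every constant product market with a common gas fee $q$, where $n$ is part of the input.*

*Proof.* Assume $\varepsilon<1$. Take an instance of (F4) with parameter $\varepsilon/3$. Let it have $N$ vertices, $H\ge1$ nonempty hyperedges and vertex cover number $\nu$. Put $\Lambda=\lceil3(2H+4)/\varepsilon\rceil$.

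Create a hub $o$, a token for each vertex and a token for each hyperedge. Join $o$ to each vertex by a directed path of $\Lambda$ pools, and join each vertex to each hyperedge containing it by one pool. All these pools have $\delta_i^+=0$ and $\kappa_i=1$. Finally, join each hyperedge to $o$ by a pool with
$$
\delta_i^+=B_0:=\frac{2(\Lambda+1)}\phi,\qquad \kappa_i=\frac{\Lambda+1}{\phi^2},\qquad \phi=\frac1{mH}.
$$
Such a pool has maximal profit $\Lambda$, attained at flow $\phi$. There are $n=1+N\Lambda+H$ tokens. Realize the instance by Remark 3.1 with $\mathcal E\le1$. In particular, $\delta_i^-\le-B_0$ for all pools.

Given a smallest cover, send $\phi$ from $o$ to each hyperedge through a covering vertex, and then back to $o$. The quadratic terms of the pools with $\delta_i^+=0$ total at most $m(H\phi)^2\le1$. Hence
$$
\Pi^*\ge\Lambda(H-\nu)-H-1 .
$$

Conversely, decompose any circulation into simple cycles. A simple cycle enters $o$ at most once. So if it uses some pool backwards, its numbers $\delta_i^\pm$ have nonpositive sum, and deleting it does not reduce the profit. The remaining cycles go from $o$ through a vertex and a hyperedge back to $o$.

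Suppose that these cycles use a set $S$ of vertices that misses $H'$ hyperedges. The profit is then at most $\Lambda(H-H')-\Lambda|S|$. Since $|S|+H'\ge\nu$, we get
$$
\Pi^*\le\Lambda(H-\nu).
$$

By Proposition 3.1, the bounds on $\mathrm{OPT}/q$ in the two cases of (F4) are separated by at least
$$
(1-2\varepsilon/3)N\Lambda-H-3>(1-\varepsilon)n .
$$
The algorithm would therefore distinguish them. ∎

## 5 Interpretations and Examples

We compare whole-lot routing with the two existing relaxations. Both examples concern problem $(\mathcal C)$ at equal depth.

**Example 5.1.** With a tender bound of $b\ge1$ lots, the relaxation of [7] replaces the gas fee by the proportional charge $|f|/b$. Take a directed cycle of $m$ pools with $\delta^+=3/(2b)$ and $\delta^-\le0$.

The relaxed optimum sends $1/(4b)$ around the cycle, so rounding activates every pool. The best profit with these pools active is
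$$
-m\Big(1-\frac9{16b^2}\Big)<0,
$$
whereas $\Pi^*=0$ by Proposition 4.1. The bound of [7, Theorem 3.4] equals $m(1-1/(4b^2))$ here, so it is attained asymptotically as $b\to\infty$. The relaxation starts trading on a cycle when the mean of $\delta$ exceeds $1/b$, while the true threshold is $2$.

**Example 5.2.** The relaxation of [5] replaces the profit of each pool by its concave envelope. The function $f\mapsto\hat\Pi(4f/5)$ is a sum of concave terms, and by (3.3) each term dominates $4/5$ of the corresponding pool's profit. Hence whole lots earn at least $4/5$ of the relaxed value as well.

This comparison is also tight. Take one pool from $t$ to $s$ with $\theta^+=1$, and two neutral links of length $\Lambda$ from $s$ to $t$. The envelope of a neutral pool vanishes on $[0,1]$, so the relaxation sends $3/2$ lots and earns $5/4$. As $\Lambda\to\infty$, (3.4) forces every profitable circulation to carry nearly an integer number of lots, and $\Pi^*\to1$.

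## 6 Conclusions

For arbitrage across deep constant product pools with small price deviations and a common gas fee, the achievable guarantee depends on the pool depths.

At equal depth, all pools break even at the same trade size $\sqrt{qL}$. Routing in multiples of that size earns $4/5$ of the optimal net profit, up to a vanishing error. Unless $\mathrm P=\mathrm{NP}$, no polynomial method guarantees a larger fraction. Under the same assumption, two depths already exclude every positive fraction, and for arbitrary depths the best additive error is $(1+o(1))nq$.

The hard instances use many tokens and long routes. We do not know whether $4/5$ can be improved when the token graph is planar or when routes have bounded length.
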